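# The Exact Gap of the Supermodular Relaxation for Unit Jobs with Machine-Dependent Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one machine with release dates, Goemans showed that a time-indexed relaxation of Dyer and Wolsey projects onto a supermodular polyhedron. We determine how much of this survives on identical parallel machines with integral data and machine-dependent release dates. The analogous relaxation remains supermodular, but the worst-case ratio between the time-indexed bound and the supermodular bound is exactly an explicit constant $\gamma\approx1.698$. This ratio is approached by unit jobs. For these it is the true gap of the relaxation, and no other valid right-hand sides reduce it.

## 1 Introduction

We study the minimization of a weighted sum of completion times on identical parallel machines, when the release date of a job may depend on the machine. This is the problem $P|r_{ij}|\sum_j w_jC_j$.

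Let $N$ be the set of jobs. Job $j$ has a weight $w_j\ge0$ and a positive integral processing time $p_j$, and it may start on machine $i$ from time $r_{ij}\in\{0,1,\ldots\}\cup\{\infty\}$ on. Every job has at least one finite release date. Start times may be assumed integral, and $Z^*$ denotes the optimum value. We write $x(S)=\sum_{j\in S}x_j$, $p^2(S)=\sum_{j\in S}p_j^2$ and $x^+=\max(x,0)$.

Our subject is the strength of relaxations of the form
$$\sum_{j\in S}p_jC_j\ge g(S)\qquad\text{for all }S\subseteq N.\tag{1}$$
Queyranne [9] proved that such a system, with $g$ supermodular, describes the convex hull of completion time vectors on one machine without release dates. Queyranne and Schulz [10] obtained an exact supermodular description for unit jobs with compatible release dates on parallel machines of varying speeds.

For one machine with release dates, Goemans [5] showed that the best right-hand side is supermodular. He also showed that (1) is then the projection of a preemptive time-indexed relaxation of Dyer and Wolsey [3], and hence is exact for unit jobs. For general processing times, Goemans et al. [7] bounded its gap between $e/(e-1)$ and $1.6853$. Recently, von Aspern, Schulz and Vairo [1] gave a supermodular relaxation for $P||\sum_jw_jC_j$ and bounded its gap between $9/8$ and $(1+\sqrt2)/2$. Up to the discretization of time, theirs is the case $r_{ij}=0$ of the relaxation considered here.

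Goemans suggested that his way of recovering time-indexed variables from (1) might apply to other scheduling problems. We find the exact loss in doing so for $P|r_{ij}|\sum_jw_jC_j$. Let $z=1.5936\ldots$ be the positive root of $z=2(1-e^{-z})$, and define
$$\Gamma(q)=(1-q)\,e^{2q}\left(\frac{1-(1+q)e^{-2q}}{q^2}\right)^{q/(1+q)},\qquad \gamma=\max_{0<q<z/2}\Gamma(q).$$
Numerically, $\gamma\approx1.698$, attained near $q=0.391$. Let $Z_R$ and $Z_D$ be the values of the supermodular and the time-indexed relaxation. We prove that
$$Z_R\le Z_D\le\gamma Z_R,$$
and we construct instances with unit jobs, on a growing number of machines, for which $Z^*/Z_R=Z_D/Z_R$ tends to $\gamma$. The lower bound holds for every valid choice of right-hand sides in (1). Thus, on instances that are simply assignment problems, these inequalities lose more than they ever do on one machine with arbitrary processing times. We also treat restricted assignment, where $r_{ij}\in\{0,\infty\}$. There the exact constant is $(e^z-1)/z^2\approx1.544$.

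Our proof of supermodularity follows [5]. The upper bound combines solutions that are optimal for different time horizons. This idea underlies the geometric-interval methods of Hall, Shmoys and Wein [8] and of Goemans and Kleinberg [6], and averaging with kernels of order $1/t$ is used by Bansal et al. [2] for min-sum covering. What is new here is the optimal way of combining the horizons under release dates, and the family of instances that matches it.

## 2 The two relaxations

Slot $k$ is the interval $[k-1,k]$. For $X\subseteq N$, let $\kappa_k(X)$ be the largest number of jobs $j\in X$ that can be matched to distinct machines $i$ with $r_{ij}<k$. This is the rank function of a transversal matroid. Its polytope is
$$\Pi_k=\{y\ge0: y(X)\le\kappa_k(X)\text{ for all }X\subseteq N\},$$
and $\Pi_1\subseteq\Pi_2\subseteq\cdots$. With $y_{jk}$ the amount of job $j$ processed in slot $k$, the time-indexed relaxation is
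$$
(D)\qquad
\begin{aligned}
Z_D=\text{Min }&\sum_jw_jC_j\\
\text{subject to: }&(y_{jk})_{j\in N}\in\Pi_k &&k\ge1\\
&\sum_ky_{jk}=p_j&&j\in N\\
&C_j=\frac{p_j-1}2+\frac1{p_j}\sum_kk\,y_{jk}&&j\in N,
\end{aligned}
$$
where finitely many $y_{jk}$ are nonzero. On one machine this is the relaxation (D) of [3, 5]. For unit jobs it is the assignment problem between jobs and (machine, slot) pairs, so that $Z_D=Z^*$.

We use three standard facts on polymatroids (see Edmonds [4] or Schrijver [11, Chapter 44]).

- A Minkowski sum of polymatroids is the polymatroid of the sum of their rank functions.
- Adding the bounds $x\le p$ to a polymatroid with rank function $F$ gives a polymatroid with rank function $S\mapsto\min_{X\subseteq S}[F(X)+p(S\setminus X)]$.
- The successive increments of a rank function along any ordering form a point of its polymatroid.

Let $F_t=\kappa_1+\cdots+\kappa_t$, with $F_0=0$. By these facts, the largest amount of work on $S$ that (D) can do in the first $t$ slots is
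$$f_S(t)=\min_{X\subseteq S}\,[F_t(X)+p(S\setminus X)],\tag{2}$$
and $f_S(t)$ is submodular in $S$. It equals $p(S)$ for large $t$. Define
$$g(S)=\frac{p^2(S)-p(S)}2+\sum_{t\ge0}\,[p(S)-f_S(t)].$$
On one machine this is the function of [5]. Let $Q$ be the polyhedron (1), and let $Z_R$ be the minimum of $\sum_jw_jC_j$ over $Q$.

**Lemma 1.** *The function $g$ is supermodular, and every solution of (D) has $C\in Q$.*

*Proof.* Each term in the definition of $g$ is supermodular. For a solution of (D),
$$\sum_{j\in S}p_jC_j=\frac{p^2(S)-p(S)}2+\sum_{t\ge0}\Big[p(S)-\sum_{k\le t}\sum_{j\in S}y_{jk}\Big]\ge g(S).\qquad\square$$

For unit jobs, call positive integers $(\tau_j)$ *attainable due dates* if, for every $t$, some schedule completes all jobs with $\tau_j\le t$ by time $t$. The schedule may depend on $t$.

**Lemma 2.** *Assume that all $p_j=1$.*

1. *For every $S$, some schedule satisfies (1) with equality.*
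2. *Every vector of attainable due dates belongs to $Q$.*

*Proof.* The sets of (machine, slot) pairs that can be matched into $S$ form a matroid, in which the pairs of the first $t$ slots have rank $f_S(t)$. A basis chosen greedily by increasing slot contains $f_S(t)$ of these pairs for every $t$. Schedule $S$ on this basis and the other jobs afterwards. This proves 1.

For 2, we have $f_S(t)\ge|\{j\in S:\tau_j\le t\}|$. Hence $g(S)\le\sum_{t\ge0}|\{j\in S:\tau_j>t\}|=\tau(S)$. $\square$

Since $g$ is supermodular, the vertices of $Q$ are given by the greedy algorithm. Number the jobs in any order and let $N_j=\{1,\ldots,j\}$. The corresponding vertex is $\tilde C_j=(g(N_j)-g(N_{j-1}))/p_j$. Put
$$x_j(t)=f_{N_j}(t)-f_{N_{j-1}}(t).$$
Then $x(t)\in\Pi_1+\cdots+\Pi_t$, $x(0)=0$, and $x(t)=p$ for large $t$. Summation by parts gives
$$\tilde C_j=\frac{p_j-1}2+\frac1{p_j}\sum_{\tau\ge1}\tau\,\delta_{j\tau},\qquad\text{where }\delta_{j\tau}=x_j(\tau)-x_j(\tau-1).\tag{3}$$

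**Lemma 3 (Monotonicity).** *All $\delta_{j\tau}$ are nonnegative.*

*Proof.* Let $S\subseteq S'$ and $t\le t'$. Let $X$ attain the minimum in (2) for $(S,t)$, and let $Y$ attain it for $(S',t')$. Since $F_t$ is submodular and $F_{t'}-F_t$ is monotone,
$$F_{t'}(X\cap Y)+F_t(X\cup Y)\le F_t(X)+F_{t'}(Y).$$
Use $X\cap Y$ in (2) for $(S,t')$, and $X\cup Y$ for $(S',t)$. This gives $f_S(t')+f_{S'}(t)\le f_S(t)+f_{S'}(t')$. Now take $S=N_{j-1}$ and $S'=N_j$. $\square$

On one machine, the $\delta_{j\tau}$ themselves form a solution of (D), and this is the construction of [5]. In general they do not, because passing from $x(\tau-1)$ to $x(\tau)$ may require rearranging earlier slots.

## 3 Comparison with the time-indexed relaxation

We will average the schedules that realize the vectors $x(t)$. We first introduce some quantities that are used here and in the next section.

For $0<q<z/2$, let $a=q/(e^{2q}-1)$. The bound on $q$ means that $ae^{2q}<1$. For $b\ge1$, let
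$$\sigma(b)=\frac{(1+q)\,b}{1+q\,b^{1+1/q}}.$$
Then $\sigma(1)=1$, and differentiation gives
$$-\frac{\sigma'(b)}{\sigma(b)}=\frac{b-\sigma(b)}{q\,b^2}>0\qquad(b>1).\tag{4}$$
Define $B>1$ by $\sigma(B)/B=ae^{2q}$, that is, $B^{1+1/q}=(1-(1+q)e^{-2q})/q^2$. Finally, let $U=Be^{2q}$ and $s=\sigma(B)$. We have
$$s=aU<1,\qquad \Gamma(q)=(1-q)U.$$

**Lemma 4.** *For some $q\in(0,z/2)$, there are a positive continuous function $d$ on $(0,1]$, constant on $(0,s]$, and a continuous function $E\ge0$ on $(0,\infty)$ such that:*

1. $d(s)+\int_s^1d(v)\,\frac{dv}v=1$;
2. $E(b)\le d(v)\,(b-\max(v,s))^+$ *for all $b>0$ and $0<v\le1$;*
3. $H(b):=b\left(1-\int_0^bE(u)\frac{du}{u^2}\right)\le\Gamma(q)$ *for all $b>0$.*

*Proof.* Let $q$ be arbitrary for now. Set $E(b)=0$ for $b\le1$ and $E(b)=A(b-b^{-1/q})$ for $1\le b\le B$, and continue $E$ along its tangent beyond $B$. Choose $A>0$ so that $\int_1^UE(b)b^{-2}db=q$. The function $E$ is increasing and concave on $[1,\infty)$. Substitution shows that
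$$E(b)=E'(b)\,(b-\sigma(b))\qquad(1\le b\le B),\tag{5}$$
with the right derivative taken at $b=1$. Thus the tangent at $b$ vanishes at $\sigma(b)$.

Define $d(\sigma(b))=E'(b)$ for $1\le b\le B$, and $d(v)=d(s)$ for $v\le s$. Part 2 holds because a concave function lies below its tangents.

By (4) and (5),
$$\int_s^1d(v)\frac{dv}v=\frac1q\int_1^BE(b)\frac{db}{b^2}.$$
For $b\ge B$ we have $E(b)=d(s)(b-s)$, and so
$$\int_B^UE(b)\frac{db}{b^2}=d(s)\left[2q-a(e^{2q}-1)\right]=q\,d(s).$$
Together with the choice of $A$, these two identities give part 1.

The function $H$ is continuously differentiable. It is concave, since $H''(b)=-E'(b)/b\le0$ for $b\ne1$. Moreover,
$$H(U)=\Gamma(q),\qquad H'(U)=1-q-d(s)(1-a).$$
It therefore suffices to find $q$ with $H'(U)=0$.

Since $d(s)\le1$, we have $H'(U)\ge a-q$, which tends to $1/2$ as $q\to0$. As $q\to z/2$, we have $B\to1$, $s\to1$ and $a\to e^{-z}=1-z/2$. Part 1 and the bound $d(v)\le(1+1/q)d(s)$ then give $d(s)\to1$. Hence $H'(U)\to1-z<0$. The required $q$ exists by continuity. $\square$

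**Theorem 5.** *For every $\tilde C\in Q$, there is a solution of (D) with $C_j\le\gamma\tilde C_j$ for all $j$. In particular, $Z_R\le Z_D\le\gamma Z_R$.*

*Proof.* Every point of $Q$ dominates a convex combination of vertices, so we may assume that $\tilde C$ is given by (3). For each integer $n\ge1$, write
$$x(n)=\sum_{l=1}^ny^{n,l}\qquad\text{with }y^{n,l}\in\Pi_l.$$
Take $s,d,E,H$ from Lemma 4. For real $t\ge1$ and integral $1\le l\le t$, let $k(t,l)=\max(l,\lfloor st\rfloor)$. Define
$$\bar y_k=\int_1^\infty\sum_{l\le t:\ k(t,l)=k}d(l/t)\,y^{\lfloor t\rfloor,l}\,\frac{dt}t.$$

We first claim that $\bar y_k\in\Pi_k$. Every vector $y^{\lfloor t\rfloor,l}$ that occurs has $l\le k$, so it lies in $\Pi_k$. As $\Pi_k$ is convex and contains $0$, it is enough to show that the coefficients total at most 1. There are two kinds of terms.

- Terms with $k\le st<k+1$ and $l\le k$ have $l/t\le s$. They contribute at most $k\,d(s)\ln(1+1/k)\le d(s)$.
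- Terms with $st<k$ and $l=k\le t$ contribute $\int_k^{k/s}d(k/t)\,dt/t=\int_s^1d(v)\,dv/v$.

The claim follows from Lemma 4, part 1.

Next, fix a job $j$. For every $\tau$ with $\delta_{j\tau}>0$, let
$$\nu_\tau(k)=\int_\tau^\infty\sum_{l\le t:\ k(t,l)=k}d(l/t)\,\frac{y_j^{\lfloor t\rfloor,l}}{x_j(\lfloor t\rfloor)}\,\frac{dt}t.$$
The denominators are positive by Lemma 3, and $\sum_\tau\delta_{j\tau}\nu_\tau(k)=\bar y_{jk}$. For fixed $t$, the fractions $y_j^{\lfloor t\rfloor,l}/x_j(\lfloor t\rfloor)$ sum to 1 over $l$. Since $d$ is bounded away from zero, $\nu_\tau$ has infinite total mass.

Let $\nu'_\tau\le\nu_\tau$ consist of the earliest unit of this mass, and let $\beta$ be the last slot it uses. By Lemma 4, part 2,
$$\frac{d(l/t)}t\,(\beta-k(t,l))^+\ge E(\beta/t).$$
Therefore, by part 3,
$$\sum_kk\,\nu'_\tau(k)=\beta-\sum_k(\beta-k)^+\nu_\tau(k)\le\beta-\int_\tau^\infty E(\beta/t)\,dt=\tau H(\beta/\tau)\le\gamma\tau.$$

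Now set $y_{jk}=\sum_\tau\delta_{j\tau}\nu'_\tau(k)$. Then $0\le y_{jk}\le\bar y_{jk}$ and $\sum_ky_{jk}=p_j$, so $y$ is feasible in (D). Comparison with (3) gives $C_j\le\gamma\tilde C_j$. $\square$

## 4 A matching family of instances

We now show that $\gamma$ cannot be decreased. We first build an instance with a continuum of jobs and machines, and then make it finite.

Fix $\lambda>1$. Work comes in *types* $(n,w)$, where the integer $n$ is the *generation* and $w>0$ is the weight per unit of work. The work of generation $n$ is distributed over the weights with density $\lambda^{-n}w^{-2}$. The *value* of a type at time $t$ is
$$\ell_{n,w}(t)=w\,(\lambda^n-t)^+.$$
This is what one saves by processing a unit of it at time $t$ rather than at time $\lambda^n$. We need two elementary properties.

**(A)** The amount of work of generation $n$ whose value at time $t$ exceeds $\theta>0$ is $(1-t\lambda^{-n})^+/\theta$.

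**(B)** If $n<n'$, then $\ell_{n,w}/\ell_{n',w'}$ is nonincreasing on $[0,\lambda^{n'})$.

The machines form a measure space, and a set of machines of measure $\mu$ processes up to $\mu$ units of work per unit of time. Each machine $\omega$ has a *price* $\varphi_\omega(t)\ge0$, which will serve as a dual variable. A *$(T,\rho)$-system* consists of such machines and, for each $m\ge1$, a *plan*, subject to the following conditions.

1. Plan $m$ processes all work of generations $1,\ldots,m$ with weight at least 1 by time $T\lambda^m$. It uses a set of machines of finite measure. It consists of finitely many consecutive intervals, called phases, and in each phase a machine works on at most one type.
2. If $\omega$ works on $(n,w)$ in a phase that starts at time $t$, then $\ell_{n,w}\le\varphi_\omega$ on $[t,\infty)$.
3. For all $t\ge0$ and $\theta>0$, the machines with $\varphi_\omega(t)>\theta$ have measure at most $\psi(t)/\theta$, for a function $\psi$ with $\int_0^{\lambda^L}\psi(t)\,dt\le\rho L+O(1)$ as $L\to\infty$.

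**Lemma 6.** *Suppose that a $(T,\rho)$-system exists, and let $\varepsilon>0$. Then there is an instance with unit jobs, positive weights and attainable due dates $\tau$ such that*
$$Z^*\ge\Big(\frac{1-\rho}T-\varepsilon\Big)\sum_jw_j\tau_j.$$
*If every plan consists of one phase starting at time 0, then all $r_{ij}\in\{0,\infty\}$.*

*Proof.* Take large integers $L$ and $W$. Keep only the first $L$ plans, and only the work with $1\le n\le L$ and $1\le w<W$. Round the weights down to integers. This produces classes $(n,h)$, $1\le h<W$, with $P_{n,h}=\lambda^{-n}/(h(h+1))$ units of work. Let
$$V=\sum_{n,h}P_{n,h}\,h\lambda^n=L\,(\ln W+O(1)).$$

Discard the machines that none of the $L$ original plans uses. The remaining ones have a finite measure $\mu$, independent of $W$. Define the release date of a class on a machine as the earliest start of a phase, over the $L$ plans, in which the machine works on that class. It is $\infty$ if there is no such phase. According to their release dates, the machines fall into finitely many groups $G$, of measures $\mu_G$.

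Let $\varphi_G(t)$ be the largest value $\ell_{n,h}(t)$ of a class released on $G$ by time $t$, or 0 if there is none. Condition 2 gives $\varphi_G\le\varphi_\omega$ for $\omega\in G$. Also, $\varphi_G\le W\lambda^L$, and $\varphi_G$ vanishes after time $\lambda^L$. We integrate over the levels $\theta$, using the total measure for $\theta\le1$ and condition 3 for $\theta>1$. This gives
$$\sum_G\mu_G\varphi_G(t)\le\mu+\psi(t)\ln(W\lambda^L).$$
Hence $\Phi=\sum_G\mu_G\int_0^\infty\varphi_G(t)\,dt$ satisfies
$$\limsup_{W\to\infty}\ \Phi/V\le\rho+O(1/L).\tag{6}$$

Now take a large integer $M$. Replace class $(n,h)$ by $\lfloor M^2P_{n,h}\rfloor$ unit jobs of weight $h$ and due date $\lceil MT\lambda^n\rceil+1$. Replace group $G$ by $\lceil M\mu_G\rceil$ machines, and each release date $r$ by $\lceil Mr\rceil$.

In plan $m$, multiply time and machine measure by $M$, delay everything by one unit, and spread the work of each group evenly over its machines. This fractionally assigns all jobs of generations $1,\ldots,m$ to admissible (machine, slot) pairs, using slots up to $\lceil MT\lambda^m\rceil+1$. By the integrality of bipartite matching, an integral assignment exists as well. The due dates are therefore attainable, and
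$$\sum_jw_j\tau_j=M^3(TV+o(1))\qquad(M\to\infty).$$

Finally, consider any schedule, and a job $j$ of class $(n,h)$ that runs on a machine of group $G$. For $t\in[C_j-1,C_j]$, the class is released on $G$ by time $t/M$ in the original time scale. Thus
$$hC_j\ge ht\ge M\big(h\lambda^n-\ell_{n,h}(t/M)\big)\ge M\big(h\lambda^n-\varphi_G(t/M)\big).$$
Integrate over this slot and sum over the jobs. Since the jobs on one machine use distinct slots, $Z^*\ge M^3(V-\Phi-o(1))$. By (6), the lemma follows on choosing first $L$, then $W$, and then $M$ large enough. $\square$

It remains to construct a good system. Fix a positive integer $K$, and let
$$\alpha=\frac{K(\lambda-1)}{(\lambda+1)(\lambda^K-1)},\qquad t_m=\alpha\lambda^m,\qquad c=\sum_{k=0}^{K-1}(1-\alpha\lambda^k).$$
We assume that $\alpha\lambda^K<1$. Summing the geometric series shows that this choice of $\alpha$ gives
$$\lambda\sum_{k=1}^{K}(1-\alpha\lambda^k)=c.\tag{7}$$

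The idea of the next lemma is that a type needs fewer machines as the horizon grows. Each machine that it frees moves to a newer type of the same value, so that the price of the machine does not jump. Identity (7) says that the freed machines are exactly enough for the new generation.

**Lemma 7.** *There is a measure space of machines, each having a current type at every stage $m\ge1$, with the following properties.*

1. *The current types at stage $m$ are distributed as $1/t_m$ times the work of generations $m-K+1,\ldots,m$.*
2. *From stage $m$ to stage $m+1$, a machine either keeps its type or switches to the type of generation $m+1$ that has the same value at time $t_{m+1}$.*

*Proof.* Start with the measure prescribed for $m=1$, and take its product with a sequence of independent coin tosses. After stage $m$, a machine of generation $m-K+1$ always switches. Any other machine keeps its type with probability $1/\lambda$ and switches otherwise. The switch is well defined, because $\alpha\lambda^K<1$ makes all current values positive at time $t_{m+1}$.

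Assume part 1 for stage $m$. Since $t_{m+1}=\lambda t_m$, generations $m-K+2,\ldots,m$ have the required distribution at stage $m+1$. By (A) and (7), the machines whose value at time $t_{m+1}$ exceeds $\theta$ have measure
$$\frac1{t_m\theta}\sum_{k=1}^K(1-\alpha\lambda^k)=\frac c{t_{m+1}\theta}.$$
Those that keep their type account for $\frac1{t_{m+1}\theta}\sum_{k=1}^{K-1}(1-\alpha\lambda^k)$. Those that switch therefore account for $(1-\alpha)/(t_{m+1}\theta)$. By (A), this is the required distribution for generation $m+1$. $\square$

Older generations will be processed after time $t_m$, one at a time. To schedule them, define
$$u_K=\alpha,\qquad u_{k+1}=u_k+\frac{u_k\,(1-u_k\lambda^k)^+}c\quad(k\ge K).\tag{8}$$
Let $I$ be the first index with $u_I\lambda^I\ge1$. It exists because $u_k\ge\alpha$, and the sequence is constant from $I$ on.

**Lemma 8.** *There is a $(T,\rho)$-system with $T=\lambda u_I$ and $\rho=c\,(\lambda-1/\lambda)/2$.*

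*Proof.* Take the machines of Lemma 7. Let $\varphi_\omega$ be the pointwise supremum of the values of the current types of $\omega$ over all stages. By (B), at a switch the old value dominates the new one before $t_{m+1}$, and the new value dominates afterwards. Hence $\varphi_\omega$ equals the value of the stage-$m$ type on $[t_m,t_{m+1}]$, and that of the stage-1 type on $[0,t_1]$.

By (A), the machines with $\varphi_\omega(t)>\theta$ have measure exactly $\psi(t)/\theta$, where $\psi$ is bounded on $[0,t_1]$, is linear on each $[t_m,t_{m+1}]$, and has $\psi(t_m)=c/t_m$. Consequently,
$$\int_{t_m}^{t_{m+1}}\psi(t)\,dt=\rho,\qquad\psi(t)\ge c/t\quad(t\ge t_1).\tag{9}$$
The inequality follows from the convexity of $1/t$. The equality gives condition 3.

Plan $m$ has three parts. In each of them, a machine stays idle if the indicated type has generation less than 1 or weight less than 1.

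*Generations above $m-K$.* During $[0,t_m]$, each machine works on its stage-$m$ type. This completes these generations by Lemma 7, part 1. Condition 2 holds by the definition of the prices.

*Generation $m-k$, for $K\le k<I$.* This generation gets the phase from $t=u_k\lambda^m$ to $u_{k+1}\lambda^m$. Machine $\omega$ works on the type of this generation whose value at time $t$ is $\varphi_\omega(t)$. As a function of this common value $\theta$, the work has density $(1-u_k\lambda^k)/\theta^2$, by (A). By (8) and (9), the available machine time has density
$$(u_{k+1}-u_k)\lambda^m\,\frac{\psi(t)}{\theta^2}\ge\frac{(u_{k+1}-u_k)\,c}{u_k\theta^2}=\frac{1-u_k\lambda^k}{\theta^2}.$$
So the generation is completed. Since $t\ge t_m$, the price $\varphi_\omega(t)$ is the value of a current type of generation greater than $m-K$. By (B), this value dominates that of the type being processed from time $t$ on. This is condition 2.

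*Generations $1,\ldots,m-I$.* These have value zero from time $u_I\lambda^m\ge\lambda^{m-I}$ on. We process them during $[u_I\lambda^m,T\lambda^m]$ on additional machines of price zero, which do not affect condition 3.

Each generation has a finite amount of work of weight at least 1, and in each phase its machines are distributed in proportion to this work. The plan therefore uses a finite measure of machines. $\square$

We can now prove the main result.

**Theorem 9.** *The supremum of $Z_D/Z_R$ over all instances is $\gamma$, and so is the supremum of $Z^*/Z_R$ over instances with unit jobs. For unit jobs, every valid system of the form (1) has worst-case gap at least $\gamma$, whatever its right-hand sides.*

*Proof.* The upper bounds follow from Theorem 5, as $Z^*=Z_D$ for unit jobs. By Lemma 2, part 1, no valid right-hand side for unit jobs exceeds $g(S)$. By Lemma 2, part 2, and Lemmas 6 and 8, it remains to show that $(1-\rho)/T$ can be made to approach $\Gamma(q)$, for any $q\in(0,z/2)$.

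Let $\lambda=e^{2q/K}$ and let $K\to\infty$. Then $\alpha\to a$ and $\alpha\lambda^K\to ae^{2q}<1$, so the construction applies for large $K$. Furthermore,
$$c\ln\lambda\to\int_0^{2q}(1-ae^\zeta)\,d\zeta=q,$$
and hence $\rho\to q$.

In the variable $\zeta=k\ln\lambda$, recursion (8) is Euler's method, with converging coefficient and initial value, for
$$u'(\zeta)=\frac{u\,(1-ue^\zeta)^+}q,\qquad u(2q)=a.$$
By (4), the solution is $u(\zeta)=\sigma(Ue^{-\zeta})/U$ for $2q\le\zeta\le\ln U$, and $u(\zeta)=1/U$ afterwards. The right-hand side is locally Lipschitz, so the method converges uniformly on $[2q,1+\ln U]$.

At the last grid point of this interval, $u_k\to1/U$ and $u_k\lambda^k\to e>1$. For large $K$ we thus have $u_k=u_I$ there. Hence $T\to1/U$, and $(1-\rho)/T\to(1-q)U=\Gamma(q)$. $\square$

The proofs also give a statement that involves no relaxation. For unit jobs with attainable due dates $\tau$, some schedule has $\sum_jw_jC_j\le\gamma\sum_jw_j\tau_j$, and no smaller constant has this property.

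## 5 Additional results

The same construction settles restricted assignment.

**Theorem 10.** *For instances with all $r_{ij}\in\{0,\infty\}$, Theorem 9 holds with $\gamma$ replaced by $\gamma_0=(e^z-1)/z^2=e^z/(2z)$.*

*Proof.* We begin with the lower bound. For $\lambda=e^{\zeta/K}$ and $K\to\infty$, the quantity $\alpha\lambda^K$ tends to $\zeta/(2(1-e^{-\zeta}))$. This limit is strictly increasing in $\zeta$ and equals 1 at $\zeta=z$. For large $K$ we can therefore choose $\lambda$ with $\alpha\lambda^K=1$, in such a way that $\lambda^K\to e^z$. Then $\alpha\to e^{-z}$ and $\rho=c(\lambda-1/\lambda)/2\to z/2$.

Repeat the construction of Lemma 7 with one change. A machine of generation $m-K+1$ now has value zero at time $t_{m+1}$. Instead of switching, it *retires* and keeps its type forever. The term $k=K$ in (7) is zero, so the induction still gives part 1 for the machines that have not retired. The prices, and the computation of $\psi$ in Lemma 8, are unchanged.

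At a stage $m\ge n+K$, the retired machines of generation $n\ge1$ are distributed as $1/t_{n+K-1}\ge1/t_m$ times its work. So a single phase $[0,t_m]$, in which all machines work on their current types, completes generations $1,\ldots,m$.

Multiplying the measure of the machines by $1/(2\rho)$ now gives a $(2\rho\alpha,1/2)$-system with one phase per plan. Lemma 6 yields the ratio $1/(4\rho\alpha)$, which tends to $e^z/(2z)$.

For the upper bound, we follow the proof of Theorem 5. All $\Pi_k$ are now equal to one polytope $\Pi$, and $x(n)/n\in\Pi$. Let
$$\bar y_k=\int_{kz}^{(k+1)z}x(\lfloor t\rfloor)\,\frac{dt}{zt}\qquad(k\ge1).$$
The coefficients of the points $x(n)/n$ total at most 1, so $\bar y_k\in\Pi$. For $k=1$ they total
$$\frac1z\Big(\ln\frac2z+2\ln\frac32+3\ln\frac{2z}3\Big)<0.77,$$
so we may add $0.23\,x(1)$ to $\bar y_1$.

Split $\bar y_{jk}=\sum_\tau\delta_{j\tau}\nu_\tau(k)$ as before. For $\tau\ge2$, the measure $\nu_\tau$ puts mass $dt/(zt)$ in slot $\lfloor t/z\rfloor$ for all $t\ge\tau$. Its earliest unit has mean slot at most
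$$\int_\tau^{\tau e^z}\frac tz\,\frac{dt}{zt}=\gamma_0\tau.$$
The measure $\nu_1$ has mass $z^{-1}\ln(1+1/k)$ in slot $k$, plus $0.23$ in slot 1. The first three slots thus receive at least $0.66$, $0.25$ and $0.09$. So its earliest unit has mean slot at most $1.43<\gamma_0$. $\square$

Theorem 5 uses only that the $\Pi_k$ are polymatroids, that they grow with $k$, and that every job can eventually be processed. The growth condition cannot be dropped. Take two unit jobs and a machine that is available to both, but only in slot 1. Give the first job a machine of its own from slot $L$ on, and the second a machine of its own from slot $L^2$ on. The due dates $(1,L)$ are attainable. With weights $(L,1)$ we therefore have $Z_R\le2L$, whereas $Z^*\ge L^2$. A single machine shutdown thus makes the gap unbounded.

For arbitrary processing times, we have determined the worst case of $Z_D/Z_R$, but not that of $Z^*/Z_R$. Schulz and Skutella [12] round a time-indexed relaxation that is no stronger than (D) to a nonpreemptive schedule within a factor of 2, also with machine-dependent release dates. The supremum of $Z^*/Z_R$ therefore lies between $\gamma$ and $2\gamma$. We also leave open the supremum of $Z_D/Z_R$ when $r_{ij}\in\{r_j,\infty\}$, which our results place between $\gamma_0$ and $\gamma$.
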